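# A SHORT PROOF THAT MULTICLASS PROXIMAL SUPPORT VECTOR MACHINES IMPLEMENT THE BAYES RULE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Tang and Zhang (2004) showed that the population minimizer of the multiclass proximal support vector machine (MPSVM) implements the Bayes rule, for equal and unequal misclassification costs. We prove their theorem from one quadratic identity and one chain of two inequalities. The proof needs no derivative, Lagrange multiplier or formula for the minimizer. It applies directly to the expected loss, and it covers ties as well as points where a conditional cost is zero, at which the original formula is undefined. A short proof of the accompanying representer theorem is also given.

*Key words and phrases.* Bayes rule, Fisher consistency, Sum-to-zero constraint, Unequal misclassification costs.

## 1. INTRODUCTION

Suppose that a label $Y\in\{1,\dots,k\}$, $k\ge2$, is to be predicted from a measurement $\mathbf X\in\mathbb R^d$. Many classifiers fit one score per class by minimizing a convex loss, and then report the class with the highest score. Lee et al. (2004) did this with a cost-weighted hinge loss and scores that sum to zero. Tang and Zhang (2004) used a squared loss instead, extending the binary methods of Suykens and Vandewalle (1999) and Fung and Mangasarian (2001). They called the result the multiclass proximal support vector machine (MPSVM).

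The main theorem of Tang and Zhang (2004), their Theorem 2, states that minimizing the expected MPSVM loss yields the Bayes rule. They prove it by solving the constrained problem in closed form. Related losses have been treated by general calibration theory (Zhang (2004) and Tewari and Bartlett (2007)) and by perturbing two scores (Zhang and Liu (2014), Yang et al. (2020) and Awasthi et al. (2022)).

The proof in this note belongs to the second group. It makes one explicit transfer between two scores, whose effect on the loss is exactly a negative multiple of a square. That square must vanish at a minimizer, and the theorem follows by comparing the highest-scoring class with the cheapest class.

Section 2 fixes the notation for the Bayes rule, and Section 3 reviews the earlier arguments. Section 4 states the results and compares the proofs. The proofs themselves are in the appendix.

## 2. COSTS AND BAYES RULES

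Let $C_{lj}\in[0,\infty)$ be the cost of assigning a member of class $l$ to class $j$, with $C_{jj}=0$. Write $p_l(\mathbf x)=\Pr(Y=l\mid\mathbf X=\mathbf x)$. The conditional cost of predicting $j$ is

$$\tau_j(\mathbf x)=\sum_{l=1}^kC_{lj}\,p_l(\mathbf x).$$

A measurable rule $\phi$ has expected cost $L(\phi)=E[\tau_{\phi(\mathbf X)}(\mathbf X)]$. It is a Bayes rule, attaining the least possible cost $L^*$, exactly when $\phi(\mathbf x)\in\arg\min_j\tau_j(\mathbf x)$ for almost every $\mathbf x$. Throughout, $\arg\min$ and $\arg\max$ denote sets, and "almost every" refers to the law of $\mathbf X$.

Under equal costs, $C_{lj}=1$ for $l\ne j$, we have $\tau_j=1-p_j$. More generally, if every misclassification has a positive cost, then $\tau_j(\mathbf x)=0$ forces $p_j(\mathbf x)=1$. In that case at most one conditional cost vanishes at any point.

## 3. EARLIER CONSISTENCY PROOFS

Tang and Zhang (2004) minimize the conditional loss at each $\mathbf x$. They differentiate a Lagrangian, solve for the scores, solve for the multiplier, and substitute back. The resulting scores are affine in $\tau_j^{-1}/\sum_l\tau_l^{-1}$, and the Bayes rule is read off from this formula. The calculation requires every $\tau_j$ to be positive. Even under equal costs, this excludes points at which the label is certain.

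Zhang (2004) and Tewari and Bartlett (2007) study general families of sum-to-zero losses under equal costs. Ávila Pires et al. (2013) obtain risk bounds for such losses under unequal costs. These works have a wider scope than this note and use correspondingly more machinery.

The closest argument is that of Yang et al. (2020, Theorem 1), which builds on Zhang and Liu (2014). At a fixed $\mathbf x$, they suppose that two scores are wrongly ordered, move a small amount from one to the other, and reach a contradiction through a first-order expansion. Their theorem assumes a strictly monotone loss, so it does not include the square, and it does not address ties. Awasthi et al. (2022) modify only the scores of the predicted and optimal classes. They optimize over the size of the modification, and use the nonnegativity of the largest score, to obtain risk bounds without computing the minimizer. Mao et al. (2023) give bounds of this kind for general target losses.

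The two-score transfer and the use of the sign of the largest score are therefore known ideas. Equation (7) below is the usual stationarity condition, found in both Tang and Zhang (2004) and Yang et al. (2020). Our transfer is an ordinary fixed-step gradient move. The contribution of this note is to combine these ingredients into a shorter proof of the complete statement.

## 4. MULTICLASS PSVM

**4.1. The criterion and its properties.** Class $l$ is coded by the vector $\mathbf y\in\mathbb R^k$ with entry $1$ in position $l$ and $-1/(k-1)$ elsewhere. Its weight matrix is $W(\mathbf y)=\operatorname{diag}\{C_{l1},\dots,C_{lk}\}$. We call $\mathbf f=(f_1,\dots,f_k)'$ *admissible* if it is measurable and $\sum_jf_j(\mathbf x)=0$ for all $\mathbf x$.

Let $\mathcal H_K$ be the reproducing kernel Hilbert space of a measurable positive semidefinite kernel $K$, and let $\lambda>0$. Given data $(\mathbf x_i,\mathbf y_i)$, $i=1,\dots,n$, the MPSVM minimizes

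$$\frac1n\sum_{i=1}^n(\mathbf y_i-\mathbf f(\mathbf x_i))'W(\mathbf y_i)(\mathbf y_i-\mathbf f(\mathbf x_i))+\frac\lambda2\sum_{j=1}^k\left(\|h_j\|_{\mathcal H_K}^2+\beta_{j0}^2\right)\tag{1}$$

over all $\beta_{j0}\in\mathbb R$ and $h_j\in\mathcal H_K$ for which the functions $f_j=\beta_{j0}+h_j$ form an admissible $\mathbf f$. The next two theorems are due to Tang and Zhang (2004) and keep their numbering. Neither proof uses the other.

**Theorem 1. Representer Theorem.** *The minimizers of (1) are exactly its minimizers among functions of the form*

$$f_j(\mathbf x)=\beta_{j0}+\sum_{i=1}^n\beta_{ji}K(\mathbf x_i,\mathbf x),\qquad\sum_{j=1}^k\beta_{jl}=0\quad(l=0,\dots,n).\tag{2}$$

The main theorem concerns the population version of the first term in (1),

$$R(\mathbf f)=E\left[(\mathbf Y-\mathbf f(\mathbf X))'W(\mathbf Y)(\mathbf Y-\mathbf f(\mathbf X))\right],$$

where $\mathbf Y$ is the code of $Y$.

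**Theorem 2.** *Let $\mathbf f$ minimize $R$ among admissible functions. Then $\mathbf f$ implements the Bayes rule, however ties are broken: for almost every $\mathbf x$,*

$$\arg\max_jf_j(\mathbf x)\subseteq\arg\min_j\sum_{l=1}^kC_{lj}\,p_l(\mathbf x),\tag{3}$$

*with equality if at most one $\tau_j(\mathbf x)$ is zero. In particular, equality holds almost everywhere when all misclassifications have positive cost. Under equal costs, $\arg\max_jf_j(\mathbf x)=\arg\max_jp_j(\mathbf x)$ almost everywhere.*

Taking $\mathbf X$ to be constant gives the same conclusion for a minimizer of the conditional loss at any specified $\mathbf x$.

**Remark 3.** A minimizer always exists. Almost everywhere on the set where all $\tau_j$ are positive, it is given by the formula of Tang and Zhang (2004),

$$f_j=\frac k{k-1}\,\frac{1/\tau_j}{\sum_l1/\tau_l}-\frac1{k-1}.\tag{4}$$

There is also a minimizer for which (3) is strict wherever two or more $\tau_j$ vanish. The condition for equality in Theorem 2, which the original statement leaves implicit, therefore cannot be dropped.

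The proof of Theorem 2 also controls approximate minimizers. Square-root bounds of the following type are known (Ávila Pires et al. (2013) and Awasthi et al. (2022)).

**Corollary 4.** *Let $c=\max_{l,j}C_{lj}>0$, and let $R^*$ be the minimum of $R$. For any admissible $\mathbf f$ and any measurable rule with $\phi(\mathbf x)\in\arg\max_jf_j(\mathbf x)$,*

$$L(\phi)-L^*\le(k-1)\sqrt{2c\,\{R(\mathbf f)-R^*\}}.$$

Thus any sequence of estimates with $R(\hat{\mathbf f}_n)\to R^*$ has expected cost tending to $L^*$. Whether the solutions of (1) have this property depends on the kernel and on the choice of $\lambda$. That question lies outside Theorem 2, both here and in the original paper.

**4.2. Comparison with earlier proofs.** Once the expected loss is written as a weighted sum of squares, the proof of Theorem 2 consists of the identity (6) and the inequalities (8).

Compared with Tang and Zhang (2004), it omits the reduction to pointwise minimization, the Lagrangian, and the solution for the scores and the multiplier. Formula (4) plays no part in it. Since no reciprocal $1/\tau_j$ is formed, the inclusion (3) needs no separate case for zero costs.

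Compared with the argument of Yang et al. (2020), adapted to the square, it omits the small parameter and the expansion with remainder. The competing function is explicit and measurable, so no further step is needed to pass from conditional to expected loss. Ties need no second argument, because the two inequalities in (8) give the two inclusions. The earlier arguments are already elementary, and the simplification claimed here is the removal of these steps.

## APPENDIX

**Proof of Theorem 1:** We merge the standard projection argument for representer theorems (Kimeldorf and Wahba (1971) and Schölkopf et al. (2001)) with the centering used by Lee et al. (2004) and Tang and Zhang (2004). Let $P$ be the orthogonal projection of $\mathcal H_K$ onto the span of $K(\mathbf x_1,\cdot),\dots,K(\mathbf x_n,\cdot)$, and let a bar denote an average over $j$. On $(\mathbb R\oplus\mathcal H_K)^k$, define

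$$T:(\beta_{j0},h_j)_{j=1}^k\longmapsto\left(\beta_{j0}-\bar\beta_0,\;P(h_j-\bar h)\right)_{j=1}^k.$$

This is a product of two commuting orthogonal projections, hence an orthogonal projection. Its range is the family (2), whose members are admissible.

For admissible $\mathbf f$ we have $\bar\beta_0+\bar h\equiv0$, and the reproducing property gives $(Ph)(\mathbf x_i)=h(\mathbf x_i)$ for every $h\in\mathcal H_K$. So $T$ preserves every $f_j(\mathbf x_i)$. The penalty is $\lambda/2$ times the squared norm. Hence $T$ strictly lowers (1) at every admissible point outside its range, and it fixes every point of its range. ∎

**Proof of Theorem 2:** Put $g_j=f_j+1/(k-1)$. Since $C_{YY}=0$, the loss equals $\sum_jC_{Yj}\,g_j(\mathbf X)^2$. Suppressing the argument $\mathbf X$, we get

$$R(\mathbf f)=E\sum_{j=1}^k\tau_jg_j^2.\tag{5}$$

Rescaling the costs does not affect the statement, so assume $0\le\tau_j\le1/2$ for all $j$.

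Fix $i\ne j$ and let $u=\tau_ig_i-\tau_jg_j$. Replacing $(f_i,f_j)$ by $(f_i-u,f_j+u)$ gives an admissible $\tilde{\mathbf f}$, and

$$\tau_i(g_i-u)^2+\tau_j(g_j+u)^2=\tau_ig_i^2+\tau_jg_j^2-(2-\tau_i-\tau_j)\,u^2.\tag{6}$$

Hence $R(\tilde{\mathbf f})+Eu^2\le R(\mathbf f)$. Since $R(\mathbf f)$ is minimal and at most $R(\mathbf 0)<\infty$, we have $u=0$ almost everywhere. Thus, for almost every $\mathbf x$,

$$\tau_1g_1=\dots=\tau_kg_k.\tag{7}$$

At such a point, take any $m\in\arg\max_jf_j$ and any $b\in\arg\min_j\tau_j$. The scores sum to zero, so $g_m>f_m\ge0$. Therefore

$$\tau_bg_b\le\tau_bg_m\le\tau_mg_m,\tag{8}$$

and by (7) both inequalities are equalities. The second gives $\tau_m=\tau_b$, which is (3). If $\tau_b>0$, the first gives $g_b=g_m$. If $\tau_b$ is the only zero, then $m=b$. In both cases $b\in\arg\max_jf_j$, which is the reverse inclusion. The special cases follow from the last paragraph of Section 2. ∎

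**Proof of Remark 3:** Condition (7) is also sufficient for an admissible $\mathbf f$ to minimize $R$. Indeed, if $\sum_jd_j=0$, then (7) makes the cross term vanish, and

$$\sum_j\tau_j(g_j+d_j)^2=\sum_j\tau_jg_j^2+\sum_j\tau_jd_j^2\ge\sum_j\tau_jg_j^2.$$

Where all $\tau_j$ are positive, (7) and $\sum_jg_j=k/(k-1)$ have the unique solution (4). Elsewhere, let $b$ be the first index with $\tau_b=0$, and set $g_b=k/(k-1)$ and $g_j=0$ for $j\ne b$. This defines an admissible function satisfying (7), hence a minimizer. Wherever two or more $\tau_j$ vanish, its $\arg\max$ is the single class $b$, so (3) is strict. ∎

**Proof of Corollary 4:** Both sides scale linearly with the costs, so take $c=1/2$. At each $\mathbf x$, let $m=\phi(\mathbf x)$ and let $b$ be the first index minimizing $\tau_j(\mathbf x)$. Make the transfer in (6) with $(i,j)=(m,b)$, noting that $u=0$ and nothing changes when $m=b$. This gives $Eu^2\le R(\mathbf f)-R^*$. The first inequality in (8) holds for every admissible $\mathbf f$, so

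$$u=\tau_mg_m-\tau_bg_b\ge(\tau_m-\tau_b)\,g_m\ge\frac{\tau_m-\tau_b}{k-1}.$$

Therefore

$$L(\phi)-L^*=E(\tau_m-\tau_b)\le(k-1)\sqrt{Eu^2}\le(k-1)\sqrt{R(\mathbf f)-R^*}.\qquad∎$$
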